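# Translation between type-logical grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lambda term that labels a sentence of a type-logical grammar records no word order. Different grammars can therefore give the same label to different sentences, which are then translations of one another. We determine which relations between sentences arise in this way. Each grammar may use the associative Lambek calculus, or the non-associative calculus with any number of modes and modalities, and its types may be of any order. The relations are shown to be exactly those generated by lexicalized inversion transduction grammars. For a single associative grammar this is Pentus's theorem. Lexicalization is shown to be a real restriction for two grammars, and to cease being one when each language may spell the constants in its own way. It follows that one can decide whether two grammars express a common meaning, and whether a grammar has two synonymous sentences.

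## 1 Introduction

Fulop [6] learns type-logical lexicons from *term-labeled strings*, which are sentences annotated by lambda terms with one constant for each word. A label is blind to direction, so it can serve a verb-medial grammar and a verb-final grammar equally well. Two lexicons learned from the same stock of labels thus define a translation. Which translations can be defined like this?

Single grammars are well understood. Lambek grammars are context-free by Pentus's theorem [13], and Jäger [8] proved the same for the non-associative modal calculus. Kanazawa and Salvati [9] showed that the passage from a Lambek grammar to a context-free grammar can preserve meanings. These results do not answer our question. Pentus cuts a proof into pieces according to its word order, so two proofs with the same term may be cut differently. Joining two context-free grammars on their meanings can in general produce any intersection of two context-free languages. Nor is there an immediate product construction on tree automata, since the proof trees of a Lambek grammar need not form a regular tree language [16].

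The argument has the following parts:

- The logics and their interpolation properties are recalled.
- Sharing a label is reduced to sharing the axiom links of a proof.
- Any number of proofs with the same links are shown to have one common decomposition into pieces with bounded boundary.
- An inversion transduction grammar is exhibited that cannot be lexicalized.
- The translations are identified with the lexicalized inversion transductions, and some consequences are drawn.

Translation through shared linear terms is also a theme of abstract categorial grammar [4], and the permutations that occur here were related to combinatory categorial grammar in [15]. We know of no earlier characterization of the translations between Lambek grammars.

## 2 Type-logical grammar

**Definition 2.1** [10,11] Fix finitely many modes $i$ and modalities $\alpha$. The types of $\mathrm{NL}\Diamond$ are built from primitive types with $/_i$, $\backslash_i$, $\Diamond_\alpha$ and $\Box_\alpha$. *Structures* are built from declarations $x{:}A$ of distinct variables with $(\Gamma\circ_i\Delta)$ and $\langle\Gamma\rangle^\alpha$. The axioms are $x{:}A\Rightarrow x{:}A$. With indices suppressed, the rules are

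$$\frac{\Delta\Rightarrow Q{:}B\qquad \Gamma[x{:}A]\Rightarrow P{:}C}{\Gamma[(y{:}A/B\circ\Delta)]\Rightarrow P[yQ/x]{:}C}\qquad\qquad\frac{(\Gamma\circ x{:}B)\Rightarrow P{:}A}{\Gamma\Rightarrow\lambda x.P{:}A/B},$$

their mirror images for $\backslash$, and four modal rules that leave the term unchanged:

$$\frac{\Gamma[\langle A\rangle]\Rightarrow C}{\Gamma[\Diamond A]\Rightarrow C}\qquad\frac{\Gamma\Rightarrow A}{\langle\Gamma\rangle\Rightarrow\Diamond A}\qquad\frac{\Gamma[A]\Rightarrow C}{\Gamma[\langle\Box A\rangle]\Rightarrow C}\qquad\frac{\langle\Gamma\rangle\Rightarrow A}{\Gamma\Rightarrow\Box A}.$$

NL is the case of one mode and no modality. The Lambek calculus L is NL with $\circ$ associative, so that its antecedents are non-empty sequences.

In this paper a *logic* is L or an instance of $\mathrm{NL}\Diamond$. Proof terms are linear and $\beta$-normal. They are simply typed through the map $\tau$ that erases modalities and sends $A/B$ and $B\backslash A$ to $\tau(B)\to\tau(A)$.

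**Definition 2.2** [6] A *grammar* $G=(V,I,R)$ has a finite vocabulary $V$, a lexicon $I$ giving each word finitely many types, and a logic $R$. Suppose that $R$ proves $\Gamma\Rightarrow N{:}s$, where the frontier of $\Gamma$ is $z_1{:}A_1,\dots,z_n{:}A_n$ and $A_i\in I(a_i)$. Then $N[a_1/z_1,\dots,a_n/z_n]$ is a *label* of $a_1\cdots a_n$ in $G$. Words serve as constants, and labels are taken up to renaming of bound variables.

Write $A_1\cdots A_n\vdash C$ when some structure with this frontier proves $C$. In the case of L we allow products in this notation. This is a conservative extension, and products will occur only in interpolants.

The relation $\vdash$ is closed under cut and substitution [10,11]. It is decidable, because a provable sequent has no more unary brackets than modal operators. Every primitive type occurs an even number of times in a provable sequent, a fact we call *parity*. The *size* of a type counts occurrences of primitives and connectives.

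**Lemma 2.3**

(i) *([14]; see [13]) In* L, *if $\Phi\Theta\Psi\vdash C$ and $\Theta$ is non-empty, there is a type $E$ with $\Theta\vdash E$ and $\Phi E\Psi\vdash C$. Each primitive occurs in $E$ at most as often as in $\Theta$, and at most as often as in $\Phi\Psi C$.*

(ii) *(cf. [8]) In $\mathrm{NL}\Diamond$, if $\Gamma[\Delta]\Rightarrow C$ is provable, then so are $\Delta\Rightarrow E$ and $\Gamma[E]\Rightarrow C$ for some subtype $E$ of a type in the sequent.*

**Proof of (ii).** If $\Delta$ is a single type, take that type. If it is the whole antecedent, take $C$. Otherwise $\Delta$ has a counterpart in a premise of the last rule. Interpolate there by induction, and reapply the rule to whichever of the two resulting sequents contains its active part. □

**Lemma 2.4** *Let $\Gamma\Rightarrow N{:}C$ be provable and let $Q$ be a subterm of $N$. The variables of $\Gamma$ that occur in $Q$, if there are any, form an interval of the frontier of $\Gamma$. In $\mathrm{NL}\Diamond$ they form the frontier of a substructure.*

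**Proof.** Use induction on the proof. A left slash rule replaces $x$ by $yQ'$ in the term, and replaces the leaf $x$ by a substructure on the free variables of $yQ'$. A right slash rule deletes a peripheral leaf, which in $\mathrm{NL}\Diamond$ is a daughter of the root. The modal rules add or remove unary brackets. Each of these operations preserves the property. □

## 3 Translation from semantics

### 3.1 Shared labels

**Definition 3.1** Let $G_j=(V,I_j,R_j)$ for $1\le j\le r$. The *translation* $\mathrm{Tr}(G_1,\dots,G_r)$ is the set of tuples $(w_1,\dots,w_r)$ for which one term is a label of $w_j$ in $G_j$ for every $j$.

Thus $\mathrm{Tr}(G)$ is the string language of $G$, and $\mathrm{Tr}(G,G)$ is its paraphrase relation. Different vocabularies are treated in Theorem 4.6.

**Definition 3.2** A *mobile* is a binary tree whose inner nodes carry sign vectors $\epsilon\in\{+,-\}^r$. We write $[\mu\ \nu]_\epsilon$ for a mobile with daughters $\mu$ and $\nu$. The *$j$th reading* of a mobile is its frontier after the daughters have been exchanged at every node with $\epsilon_j=-$.

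An *inversion transduction grammar* (ITG) over $V$ has finitely many rules $X\to\mu$, where $X$ is a nonterminal and $\mu$ is a mobile of words and nonterminals. It generates the $r$-tuples of readings of the mobiles of words derivable from its start symbol. It is *lexicalized* if every right-hand side contains a word.

For $r=2$ these are the grammars of Wu [17] in which each word is paired with itself. For example, give *sees* the type $(np\backslash s)/np$ in $G_1$ and $np\backslash(np\backslash s)$ in $G_2$. The label $(\text{sees}\ \text{Mary})\,\text{John}$ relates *John sees Mary* to *John Mary sees*, the readings of $[\text{John}\ [\text{sees}\ \text{Mary}]_{+-}]_{++}$.

In that example the mobile follows the term. An ITG cannot always be obtained by giving each subterm its type and the types of its free variables. In L, the lexicon $f:s/(s/n)$, $g:(s/n)/s$, $c:s$ gives $f^kg^kc$ the label

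$$f(\lambda x_1.\cdots f(\lambda x_k.\;g(\cdots(g\,c\,x_1)\cdots)\,x_k)\cdots),$$

which has a subterm with $k$ free variables.

### 3.2 A joint lexicon

Fix $G_1,\dots,G_r$. Let $m\ge1$ bound the sizes of their lexical types, and let $\vdash_j$ refer to $R_j$.

**Definition 3.3** A *color* is an $r$-tuple whose $j$th member is $s$ or a subtype of a type assigned by $I_j$. Take infinitely many new primitives of each color. The substitution $\theta_j$ replaces each new primitive by the $j$th member of its color. A *renaming* is a color-preserving permutation of the new primitives.

An *entry* is a tuple $(a;A^1,\dots,A^r)$ consisting of a word and types over the new primitives, such that

$$\theta_j(A^j)\in I_j(a)\ \text{ for all } j,\qquad \tau(A^1)=\dots=\tau(A^r).$$

A *joint analysis* of $(w_1,\dots,w_r)$ consists of a finite family of entries $e_v=(a_v;A_v^1,\dots,A_v^r)$ indexed by $v\in U$, linear orders $<_1,\dots,<_r$ on $U$, and a primitive $p$ of color $(s,\dots,s)$. For each $j$ we require:

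(i) the words $a_v$, in the order $<_j$, spell $w_j$;

(ii) the sequence $\Gamma_j$ of types $A_v^j$, in the order $<_j$, satisfies $\Gamma_j\vdash_j p$, and no primitive occurs more than twice in this sequent.

The types of an entry have size at most $m$, so there are finitely many entries up to renaming. Naming each axiom by its own primitive is Pentus's device of thin sequents [13]. The second half of the next proof is an instance of the coherence theorem [1].

**Lemma 3.4** *A tuple belongs to $\mathrm{Tr}(G_1,\dots,G_r)$ if and only if it has a joint analysis.*

**Proof.** Call an occurrence of a subterm *full* if it has the form $yQ_1\cdots Q_k$, with $k\ge0$, and is not itself applied to an argument. By induction on the rules, the axioms of a proof correspond one to one to the full subterms of its term. The simple type of a full subterm is the $\tau$-image of the type of its axiom.

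Let $M$ be a common label and let $U$ be its set of constant occurrences. Replace each $v\in U$ by a variable $z_v$, obtaining $N$. We have $r$ proofs with term $N$, and their frontiers define the orders $<_j$.

Each full subterm $F$ determines an axiom in each proof, and hence a color. Choose distinct primitives $p_F$ of these colors and put them in place of the axiom types. No rule requires two types to be equal, so we obtain $r$ new proofs, which the $\theta_j$ map back to the old ones. Their succedent is $p_N$, and each $p_F$ occurs twice in each end sequent.

The simple types $T(y)$ of the variables now depend only on $N$. Indeed, if $F=yQ_1\cdots Q_k$ is full and $Q_i=\lambda x_1\cdots x_n.F_i$ with $F_i$ full, then

$$T(y)=T(Q_1)\to\dots\to T(Q_k)\to p_F,\qquad T(Q_i)=T(x_1)\to\dots\to T(x_n)\to p_{F_i}.\tag{1}$$

Each $x_l$ heads a full subterm smaller than $F$, so this is a recursion. Hence $\tau(A_v^j)$ is independent of $j$, and we have a joint analysis.

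Conversely, take a joint analysis and prove its $r$ sequents from primitive axioms. The resulting terms $N_1,\dots,N_r$ have the same free variables $z_v{:}\tau(A_v^1)$ and the same type $p$. In each of them the full subterms have pairwise distinct primitive types.

Compare $N_1$ and $N_j$ from the root downward, and suppose that they agree along the path to some position. The subterms at that position have the same type. They therefore consist of the same abstractions followed by full subterms of one primitive type $q$, with heads $y$ and $y'$. Both variables are in scope in $N_1$. By linearity $y'$ occurs in $N_1$, where it heads a full subterm of type $q$. There is only one such subterm, so $y=y'$, and the comparison continues with the arguments.

Thus $N_1=N_j$ for every $j$. Applying $\theta_j$ to the $j$th proof leaves its term unchanged and gives a common label. □

### 3.3 A common decomposition

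Fix the joint analysis constructed from a label in the first half of that proof. For $S\subseteq U$, let $\partial S$ be the set of primitives that occur exactly once in the types $A_v^j$, $v\in S$, taken together. This set does not depend on $j$.

**Definition 3.5** A non-empty set $S\subseteq U$ is a *segment* if $|\partial S|\le m$ and $S$ is an interval of every $<_j$. Whenever $R_j$ is non-associative, $S$ must also be the frontier of a substructure of the $j$th antecedent. Two kinds of segments are defined by simultaneous induction.

(i) A segment is *headed* if it is the disjoint union of a singleton and at most $2m$ chains.

(ii) A segment is an *$\epsilon$-chain* if it is headed, or if it is the disjoint union of $\epsilon$-chains $S'$ and $S''$ such that $S'<_jS''$ exactly when $\epsilon_j=+$. A *chain* is an $\epsilon$-chain for some $\epsilon$.

**Lemma 3.6** *If some $R_j$ is non-associative, then $U$ is a chain.*

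**Proof.** Let $F_v$ be the full subterm headed by $z_v$, and let $D(v)$ be the set of $u$ such that $z_u$ occurs in $F_v$. Lemma 2.4 gives the interval and substructure conditions for $D(v)$. Lemma 2.3(ii) gives it an interpolant of size at most $m$, which contains all of $\partial D(v)$ by parity. So $D(v)$ is a segment.

Write $D(v)=\{v\}\sqcup D(u_1)\sqcup\dots\sqcup D(u_l)$, where the $F_{u_i}$ are maximal among the $F_u$ properly inside $F_v$. By (1), the type of $z_u$ contains $p_{F_u}$ once, and otherwise contains only primitives of proper subterms of $F_u$. Hence $p_{F_{u_i}}$ occurs exactly once in the entries of $D(v)\setminus\{v\}$. It therefore occurs in $e_v$ or belongs to $\partial D(v)$, and so $l\le2m$.

By induction every $D(v)$ is headed. The set $U$ is $D(v)$ for the head $z_v$ of $N$. □

**Lemma 3.7** *If every $R_j$ is* L, *then $U$ is a chain.*

**Proof.** Form a multigraph $H$ on $U\cup\{\rho\}$, where $\rho$ stands for the succedent. Each primitive whose two occurrences lie at different vertices gives an edge between them. All degrees are at most $m$, the degree of $\rho$ is 1, and $|\partial S|$ counts the edges leaving $S$.

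(i) *$H$ is connected. If its vertices are placed on a circle in any of the orders $<_j$, followed by $\rho$, then no two edges cross.*

This is the familiar planarity of Lambek proofs [14], and it follows by induction on the $j$th proof. An axiom gives one edge. A right rule merges two neighbors on the circle. A left rule joins two such drawings at a vertex, inserting one of them as an arc next to that vertex.

(ii) *For every vertex $c$, each component of $H-c$ is an arc of each circle.*

Cut the circle at $c$. Suppose $x<y<z$, with $x,z$ in one component and $y$ in another. A path from $x$ to $z$ within the first component has an edge passing over $y$. A path from $y$ to $c$ through the second component must cross this edge, contrary to (i).

Call a component of $H-c$ that does not contain $\rho$ a *branch at $c$*. For $v\in U$, let $D(v)$ consist of $v$ and its branches, of which there are at most $m$. By (ii), the branches and the sets $D(v)$ are intervals of every order. Edges leaving $D(v)$ meet $v$, and edges leaving a branch at $c$ meet $c$. All these sets are therefore segments.

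(iii) *Every branch $K$ is a disjoint union $D(v_1)\sqcup\dots\sqcup D(v_k)$, and each $<_j$ lists these parts in this order or its reverse.*

Let $K$ be a branch at $c$. The edges from $c$ to $K$ lie in one block of $H$, with vertices $c,v_1,\dots,v_k$, numbered according to $<_1$. The block tree of $H$ gives the stated partition. For $k\ge2$ the block is 2-connected, and it suffices to recall why all its non-crossing drawings have the same circular order up to reversal.

Let $x_0,\dots,x_k$ be such an order, starting at any vertex, and let $x_i$ be the last neighbor of $x_0$. If $i<k$, then $x_i$ separates $x_0$ from $x_k$, which is impossible. Thus consecutive vertices are adjacent. Deleting two consecutive vertices leaves the block connected, while deleting the ends of any other edge disconnects it. So the graph alone determines which vertices are consecutive.

(iv) *Let a segment $S$ be partitioned into $\epsilon$-chains $S_1,\dots,S_k$. Suppose that $<_j$ lists them in this order when $\epsilon_j=+$, and in reverse order otherwise. Then $S$ is an $\epsilon$-chain.*

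This step is a graph form of Pentus's binary reduction [13]. Use induction on $k$, and let $k\ge2$. On one of the circles, contract each $S_i$ to a vertex $i$ and the remaining arc to a vertex $0$, discarding loops. There are still no crossings, and all degrees are at most $m$.

Some $i$ with $0<i<k$ has no neighbors except $i-1$ and $i+1$. To find it, choose an edge $\{a,b\}$ for which $b-a\ge2$ is least, and put $i=a+1$. If there is no such edge, put $i=1$. One of $i-1$ and $i+1$, say $i'$, receives at least half of the edges at $i$. Merging $i$ with $i'$ then gives a vertex of degree at most $\deg i'\le m$.

If $i'\ne0$, then $S_i\cup S_{i'}$ is an $\epsilon$-chain and the induction hypothesis applies. If $i'=0$, then $i=1$ and $S\setminus S_1$ is a segment. It is an $\epsilon$-chain by induction, and hence so is $S$.

By (iii), (iv) and induction on cardinality, every $D(v)$ is headed and every branch is a chain. The set $U$ is the unique branch at $\rho$. □

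## 4 Generative capacity of shared labels

### 4.1 A negative result

For $r=1$ every ITG can be lexicalized, which is in essence the theorem of Bar-Hillel, Gaifman and Shamir [2]. For $r=2$ it is known that synchronous grammars cannot always be given rules that *begin* with a word [3]. In the following example the word may be placed anywhere, and lexicalization still fails.

**Theorem 4.1** *Let $V=\{a,b,c,d,e,f\}$, and let* Sep *be the relation generated by*

$$S\to[S\ S]_{++},\qquad S\to[S\ S]_{+-},\qquad S\to x\quad(x\in V).$$

*No lexicalized ITG over $V$ generates* Sep.

**Proof.** In a lexicalized ITG, the first rule of a derivation places a word at bounded depth. We give pairs in Sep all of whose mobiles have only deep leaves.

(i) For $i\ge1$ and $n=2^i$ define the *blocks*

$$u_i=a^nb^nc^nd^ne^nf^n,\qquad v_i=c^nb^na^nf^ne^nd^n.$$

Take a complete binary mobile of height $h$ with leaves $1,\dots,2^h$, whose levels are alternately *straight* ($++$) and *inverted* ($+-$). For a node $t$, substitute the $u_i$ into its first reading and the $v_i$ into its second. This gives a pair $(u_t,v_t)\in\mathrm{Sep}$. Let $t_0,t_1$ be the daughters of $t$, and identify each node with its set of leaves.

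(ii) Let $t$ have height at least 2. Suppose that $J\subseteq t$ is initial in the first reading, and initial or final in the second. We claim that $J$ is $\emptyset$, $t_0$ or $t$.

Reversing the second reading exchanges straight and inverted levels, so we may assume that $J$ is initial in both. If $t$ is inverted and $J\neq\emptyset$, then $J$ meets $t_0$. It contains $t_1$ by the second reading, and so equals $t$ by the first. If $t$ is straight, the same argument applies to its two inverted daughters and gives the claim.

Also, no leaf is at an end of both readings of $t$. The addresses of the end leaves begin with $00$ and $11$ in the first reading, and with $01$ and $10$ in the second.

(iii) Let $t$ have height at least 3. Let $u'$ be a non-empty proper prefix of $u_t$, and let $v'$ be a prefix or suffix of $v_t$ that is an anagram of $u'$. We claim that $u'$ and $v'$ are the parts contributed by $t_0$.

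Each of $u'$ and $v'$ cuts through at most one of the runs displayed in (i). Choose a letter none of whose runs is cut. Its count, written in binary, shows that $u'$ and $v'$ contain its runs from the same set $J$ of blocks. By (ii), $J$ is $\emptyset$, $t_0$ or $t$. If $u'$ consists exactly of the blocks in $J$, then so does $v'$, and $J=t_0$ as claimed.

Otherwise $u'$ and $v'$ arise from those blocks by both adding, or both removing, a non-empty piece. The two pieces are anagrams. One is a prefix or suffix of some $u_i$, and the other is a prefix or suffix of some $v_{i'}$. Moreover, $i$ and $i'$ are end leaves of the first and second readings, respectively, of the same node among $t,t_0,t_1$. So $i\ne i'$ by (ii).

A prefix or suffix of $u_i$ with at most two distinct letters has letter set $\{a\}$, $\{a,b\}$, $\{f\}$ or $\{e,f\}$. For $v_{i'}$ the possibilities are $\{c\}$, $\{b,c\}$, $\{d\}$ and $\{d,e\}$. The pieces therefore have at least three distinct letters. Each piece has at most one incomplete run, so some letter has a complete run in both. This gives $2^i=2^{i'}$, a contradiction.

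(iv) The two readings of any mobile of words are anagrams. By (iii), if $t$ has height at least 3, every mobile with readings $(u_t,v_t)$ has daughters with readings $(u_{t_0},v_{t_0})$ and $(u_{t_1},v_{t_1})$. In any mobile for the pair at the root, every leaf thus has depth at least $h-2$. Since $h$ is arbitrary, the theorem follows. □

### 4.2 Positive results

**Lemma 4.2** *From $G_1,\dots,G_r$ one can compute a lexicalized ITG that generates $\mathrm{Tr}(G_1,\dots,G_r)$.*

**Proof.**

(i) *The grammar.* A *category* $X$ consists of types $E^1,\dots,E^r$ over the new primitives, each of size at most $2m$, together with a *weight* in $\{0,1,2\}$ for each primitive occurring in them. Other primitives have weight 0 in $X$. The weight of a primitive in an entry is its number of occurrences in $A^1$. Its weight in a mobile of entries and categories is the sum of its weights in the leaves.

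For such a mobile $\mu$, call $X\to\mu$ *valid* if:

- for each $j$, the $j$th types of the leaves, in the $j$th reading, form a sequence $\Delta$ with $\Delta\vdash_jE^j$;
- every primitive has weight at most 2 in $\mu$, and every primitive occurring in $X$ has the same weight in $\mu$ as in $X$.

Validity is decidable and invariant under renaming. For each category $X$, taken up to renaming, introduce nonterminals $X_h$ and $X_\epsilon$ for all sign vectors $\epsilon$. The rules are as follows.

(a) For each valid $X\to\mu$ with exactly one entry and at most $2m$ categories, take the rules $X_h\to\mu'$. Here $\mu'$ is $\mu$ with the entry replaced by its word and each category $Y$ by some $Y_\epsilon$, the signs being chosen independently.

(b) Take $X_\epsilon\to X_h$ for all $X$ and $\epsilon$. For each valid $X\to[Y\ Z]_\epsilon$ with categories $Y,Z$, take $X_\epsilon\to[Y_\epsilon\ Z_\epsilon]_\epsilon$.

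There are finitely many rules, and they can be computed. Let $X^0$ have types $p,\dots,p$, where $p$ has color $(s,\dots,s)$ and weight 1. For now, all the $X^0_\epsilon$ are start symbols.

(ii) *Soundness.* Suppose that $X_h$ or $X_\epsilon$ derives a mobile of words. We show by induction that its words can be replaced by entries for them, giving a mobile $\nu$ with $X\to\nu$ valid.

The unit rules are immediate. Any other first rule comes from a valid $X\to\mu$, after a renaming. For each category $Y_i$ in $\mu$, induction gives a valid $Y_i\to\nu_i$. Rename the primitives of $\nu_i$ that do not occur in $Y_i$ so that they occur neither in $X$, nor in $\mu$, nor in any other $\nu_l$. Now substitute the $\nu_i$ into $\mu$. The first condition of validity follows by cut. The primitives of $X$ and $\mu$ keep their total weights, and every other primitive receives weight from at most one $\nu_i$. The second condition follows.

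For $X=X^0$, the leaves and readings of $\nu$ form a joint analysis. By Lemma 3.4, every generated tuple lies in the translation.

(iii) *Completeness.* Take the joint analysis constructed from a common label. By Lemmas 3.6 and 3.7, there is a tree of segments witnessing that $U$ is a chain. Process this tree from the bottom up. At a segment $S\ne U$, replace the part of the $j$th sequent now standing for $S$ by an interpolant $E_S^j$. At $U$, put $E_U^j=p$.

If $R_j$ is non-associative, the part in question is a substructure and Lemma 2.3(ii) applies. All types remain subtypes of the original ones, so they have size at most $m$.

If $R_j$ is L, use Lemma 2.3(i). Inductively, no primitive occurs more than twice in the current sequent, and those occurring once in the part standing for $S$ are the members of $\partial S$. By the occurrence bounds and parity, $E_S^j$ contains each member of $\partial S$ once and no other primitive. This maintains the induction, and $E_S^j$ has size less than $2m$.

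The immediate parts of $S$ can be arranged in a mobile whose readings are their orders under the $<_j$. For a union of two $\epsilon$-chains, use one node with sign $\epsilon$. For a headed segment, choose one element from each part and restrict the application tree of the label to these elements. By Lemma 2.4, the leaves below any node of the restricted tree are consecutive among the chosen elements in every order. So its nodes can be given the required signs.

Put the entries and the previously defined categories of the parts at the leaves, obtaining $\mu_S$. Let the category $X_S$ have the types $E_S^j$, and give its primitives their weights in $\mu_S$. Inductively, no weight exceeds the total weight in the entries of $S$, so $X_S\to\mu_S$ is valid. By parity each member of $\partial S$ occurs in $X_S$, and inductively it has weight 1 there. Hence $X_U=X^0$, and the tree of segments gives a derivation of the tuple.

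(iv) *Lexicalization.* Fix $\epsilon$ and regard the rules (b) as an ordinary context-free grammar with terminals $X_h$. If all nodes of a mobile carry $\epsilon$, its readings depend only on its frontier. We may therefore replace these rules by any others under which each $X_\epsilon$ generates the same strings, bracketing their right-hand sides with sign $\epsilon$ throughout.

Choose rules in Greibach normal form [7]. Each right-hand side then contains exactly one symbol $X_h$. Expand it by the rules (a) in all possible ways, so that every rule contains a word. Finally, give a new start symbol the rules of all the $X_\epsilon^0$. □

The converse requires some care. Once the label is fixed, the grammars choose their lexical types independently, so the label must tell them which ITG rules to use.

**Lemma 4.3** *For any logics $R_1,\dots,R_r$, every relation generated by a lexicalized ITG over $V$ is $\mathrm{Tr}(G_1,\dots,G_r)$ for some effectively obtainable grammars $G_j=(V,I_j,R_j)$.*

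**Proof.** First bring all rules to the form

$$X\to[\cdots[[a\ Y_1]_{\epsilon^1}\ Y_2]_{\epsilon^2}\cdots Y_k]_{\epsilon^k},\qquad k\ge0.\tag{2}$$

To do so, take a nonterminal $Z_\nu$ for each $\nu$ that is the start symbol or a submobile of a right-hand side. If $\nu$ contains a word, select one occurrence of a word. Otherwise expand its leftmost leaf by one rule, in every possible way, and select a word of that rule. Replace each sister $\nu'$ along the path from the selected word to the root by $Z_{\nu'}$. Since $[\mu\ \mu']_\epsilon$ and $[\mu'\ \mu]_{-\epsilon}$ have the same readings, the resulting rules for $Z_\nu$ can be written as in (2). By induction on the number of words, $Z_\nu$ generates the same tuples as $\nu$.

Number the rules $t=1,2,\dots$. Use the nonterminals as primitive types, with $s$ as the start symbol, and take one further primitive $q$. Put

$$Y^{(0)}=Y,\qquad Y^{(n+1)}=q/(Y^{(n)}\backslash q).$$

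For rule number $t$, of the form (2), put $B_1=Y_1^{(t)}$ and $B_i=Y_i$ for $i>1$. Let $I_j$ assign to $a$ the type $C_0$, where $C_k=X$ and

$$C_{i-1}=C_i/B_i\ \text{ if }\epsilon^i_j=+,\qquad C_{i-1}=B_i\backslash C_i\ \text{ if }\epsilon^i_j=-.$$

No word has a type with final result $q$. Hence a closed linear normal term of type $\tau(Y^{(n+1)})$ must be $\lambda f.fN$, with $N$ closed and of type $\tau(Y^{(n)})$. Write $W(N)=\lambda f.fN$. The closed terms of type $X$ are then the words $a$ for which $X\to a$ is a rule, and the terms

$$a\;W^t(N_1)\;N_2\cdots N_k,$$

where rule $t$ is as in (2) with $k\geq1$ and each $N_i$ is closed of type $Y_i$.

Since $N_1$ is not an abstraction, the term displays $t$. A label thus determines one ITG derivation, the same for all $j$, and with it the lexical type of every word occurrence. The slashes force the word order in $G_j$ to be the $j$th reading of that derivation. Conversely, every derivation gives such a proof, since $\Gamma\Rightarrow N{:}A$ yields $\Gamma\Rightarrow W(N){:}q/(A\backslash q)$ in NL. □

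Together, Lemmas 4.2 and 4.3 give the main result.

**Theorem 4.4** *Let each of $R_1,\dots,R_r$ be* L *or an instance of $\mathrm{NL}\Diamond$. A relation $T\subseteq(V^+)^r$ is the translation of grammars over these logics if and only if a lexicalized ITG over $V$ generates $T$. Both conversions are effective.*

In particular, Sep is not a translation.

Abstractions cannot be dispensed with in the theorem. Let $r=8$, and take the rules $S\to[a\ b]_\epsilon$ and $S\to[[a\ b]_\epsilon\ S]_{+\cdots+}$ for all $\epsilon$ with an even number of minus signs. They generate $2^{7n}$ tuples of strings of length $2n$. The tuples sharing a given label form a Cartesian product, and here any seven components determine the eighth. Each tuple therefore needs its own label. But there are fewer than $4^{2n}\cdot2^{2n}=2^{6n}$ abstraction-free terms with $2n$ occurrences of $a$ and $b$. So classical categorial grammars do not define this translation.

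**Corollary 4.5** *For grammars over these logics:*

(i) *the sentences of $G_1$ that have a translation in $G_2$ form a context-free language;*

(ii) *for fixed grammars, membership in $\mathrm{Tr}(G_1,G_2)$ can be tested in time $O(n^6)$;*

(iii) *it is decidable whether $G_1,\dots,G_r$ have a common label;*

(iv) *it is decidable whether a grammar gives the same label to two different sentences.*

**Proof.** The first readings of an ITG form an effectively given context-free language, which proves (i) and (iii). Part (ii) follows from Wu's parser [17].

For (iv) we use the method of Engelfriet and Maneth [5] on an ITG for $\mathrm{Tr}(G,G)$. Fix words $a\ne b$, and refine the grammar to mark one leaf $a$ and one leaf $b$. Classify every leaf by whether it precedes the marked $a$ in the first reading, and whether it precedes the marked $b$ in the second. The marks and the classification need only finite information on the nonterminals. By Parikh's theorem, the pairs of positions of the two marks form an effectively semilinear set. Two readings differ in some derivation exactly when, for some $a\ne b$, this set meets the diagonal. □

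It matters here that each word contributes just a constant, as it does in [6]. Suppose that compound lexical terms were allowed, as in [9]. A Greibach rule $X\to aY_1\cdots Y_k$ could then be given the meaning $\lambda y_1\cdots y_kz.\,a(y_1(\cdots(y_kz)))$, so that every sentence would denote a copy of itself. The translation between two such grammars would be the identity on an intersection of context-free languages, and (i) and (iii) would fail.

We can, however, let each language spell the constants in its own way. A *spelling* of $T\subseteq(V^+)^r$ is its image under maps $h_j:V\to W_j$ into finite vocabularies, applied word by word in the $j$th component. For $r=2$, the spellings of ITG relations are Wu's transductions with word-for-word alignment.

**Theorem 4.6** *The spellings of translations are exactly the spellings of ITG relations. All of them can be obtained from lexicons that give each word one type, whose arguments are primitive.*

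**Proof.** One inclusion is Lemma 4.2. For the other, we may take $V=W_1\times\dots\times W_r$, with the projections as spelling maps, and assume that all rules have the form $X\to[Y\ Z]_\epsilon$ or $X\to\mathbf a$. We adapt the usual construction of operator normal form.

For $\mathbf b\in V$, a new nonterminal $X_{\mathbf b}$ is to generate, after spelling, the tuples of non-empty strings $(w_1,\dots,w_r)$ for which $X$ generates $(w_1b_1,\dots,w_rb_r)$. For each rule $X\to[Y\ Z]_\epsilon$ and all $\mathbf y,\mathbf z\in V$, take

$$X_{\mathbf b}\to[[Y_{\mathbf y}\ \mathbf a]_\epsilon\ Z_{\mathbf z}]_\epsilon,\qquad (a_j,b_j)=\begin{cases}(y_j,z_j)&\text{if }\epsilon_j=+,\\(z_j,y_j)&\text{if }\epsilon_j=-.\end{cases}$$

Allow $Y_{\mathbf y}$ to be omitted when $Y\to\mathbf y$ is a rule, and likewise for $Z_{\mathbf z}$. The $j$th reading is $Y_{\mathbf y}\,\mathbf a\,Z_{\mathbf z}$ or $Z_{\mathbf z}\,\mathbf a\,Y_{\mathbf y}$. In either case $a_j$ restores the last word of the earlier constituent, and $b_j$ is the last word of the later one. Correctness follows by induction on length.

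If $S$ is the old start symbol, add $s\to[S_{\mathbf b}\ \mathbf b]_{+\cdots+}$ for all $\mathbf b$, and $s\to\mathbf b$ whenever $S\to\mathbf b$ is a rule. The new grammar is lexicalized and has the same spelling.

Put its rules in the form (2), and give each rule a new word of its own, spelled like the old one. The words now identify the rules, so the construction of Lemma 4.3 works with $B_1=Y_1$. □

This is consistent with Theorem 4.1, because the new dictionary pairs words that were not paired before.

## 5 Concluding remarks

The translations defined by shared labels have been characterized exactly, and the class is the same with or without associativity. The reason is visible in the graph of axiom links. Inside a 2-connected part of that graph, one grammar can only copy or reverse the order chosen by another. Any further reordering takes place around a single word, where the size of the lexical types bounds it. Lexicons over these logics that are learned from common labels, as in [6], can thus be compiled into a single synchronous context-free grammar.

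Logics with modally controlled structural rules are not covered. Theorem 4.4 cannot hold for all of them, since some already generate languages that are not context-free [6,12]. We do not know whether it holds for the controlled associativity rule used as an example in [6], or for L with unary modalities. In these logics the axiom links still have the structure found in Lemma 3.7, but a segment may cut across a unary bracket, and Lemma 2.3 then supplies no interpolant.
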